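\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\ave}{ave}

\title{A Short Proof of the Prediction Bound for Rank-Based\\
Principal Components Regression under Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the prediction bound of \citet{FWZ} for two-stage Wilcoxon
regression on the principal components of a contaminated design. The original argument
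identifies the second-stage fit with an oracle estimator. We instead prove one error bound
for the weighted rank lasso and apply it to both stages. The error is measured by the larger
of its Euclidean norm on the active set and its maximum norm. In this norm, curvature follows
from a scalar inequality and the stochastic error from a single expectation bound. No oracle
estimator, subgradient calculation, cone condition or entropy bound is needed. The proof also
gives a slightly sharper rate.
\end{abstract}

\noindent\textbf{Keywords:} contraction inequality; convex localization; measurement error;
principal components; weighted rank lasso.

\section{Introduction}

A regression signal that is dense in the original predictors may be sparse in their principal
components. If the predictors are measured with error, the components themselves must be
estimated. \citet{SongZou} quantified the resulting cost for $\ell_1$-penalized least
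squares and found that it can decrease as predictors are added. Heavy-tailed responses call
for a different loss. For ordinary sparse regression, \citet{WangEtAl} proposed a lasso with
the Wilcoxon loss, followed by one reweighting step in the manner of \citet{ZouLi}.

\citet{FWZ}, hereafter FWZ, brought these two lines of work together. Their main result,
Theorem~3.3, bounds the prediction error of the two-stage rank estimator in the empirical
principal-components basis. Their proof, the only earlier one we know, passes through two
intermediate theorems and eleven lemmas. It bounds the Euclidean error of the pilot, analyzes
an oracle estimator by concentration on the symmetric group, and controls the inactive
subgradient at that estimator by a maximal inequality for VC-type U-processes. It then shows
that the oracle and second-stage minimizers coincide.

Our aim is to show that most of this can be avoided. Let $A$ be the active set, and measure an
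error vector by
\begin{equation}
N(\bm\delta)=\max\{\norm{\bm\delta_A}_2,\ \norm{\bm\delta}_\infty\}.
\label{eq:N}
\end{equation}
This norm is enough for the pilot, because the adaptive weights are computed one coordinate at
a time. It is also enough for the second stage, where the large inactive weights control
$\norm{\bm\delta_{A^c}}_1$. Finally, $N(\bm\delta)$ is attained on at most $|A|$ coordinates.
The expected loss can therefore be bounded below in terms of $N(\bm\delta)^2$ without first
showing that $\bm\delta$ is approximately sparse.

The general tools are borrowed. Convex localization combined with contraction is the method of
\citet{vdG} for Lipschitz losses; see also \citet{BC} for quantile regression. The reduction
of a U-statistic to independent pairs is due to \citet{Hoeffding} and was used for ranking by
\citet{CLV}, while \citet{Rejchel} proved oracle inequalities for lasso-penalized U-processes.
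Bounding a reweighted estimator directly through its active weights goes back at least to
\citet{TZhang}. That approach was developed by \citet{ILAMM}, and for smoothed quantile and
rank losses by \citet{TWZ} and \citet{ZYZ}. Our treatment of the inactive noise is the
soft-thresholding calculation familiar from \citet{DJ}. What we add is the localization in
\eqref{eq:N} and the matching curvature bound, which let one argument handle both stages for
the unsmoothed loss in a perturbed basis.

Section~\ref{sec:model} recalls the estimator, Section~\ref{sec:theory} states the results,
and Section~\ref{sec:discussion} comments on their scope. The appendix contains the complete
proofs, which use no result of FWZ or of \citet{SongZou}.

\section{Methodology}
\label{sec:model}

\subsection{The model and the empirical basis}

Let $\mathbf X\in\R^{n\times p}$ be a fixed design with centered columns, observed as
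$\mathbf Z=\mathbf X+\mathbf W$. Put $\mathbf H=\mathbf I_n-n^{-1}\1_n\1_n^\top$ and
$m=\min(n-1,p)$. Let $\mathbf U,\widehat{\mathbf U}\in\R^{n\times m}$ contain the left singular
vectors of $\mathbf X$ and $\mathbf H\mathbf Z$, taken in $\1_n^\perp$ and listed by
decreasing singular value. The response is
\[
\bm y=\bm y^*+\bm\varepsilon,\qquad \bm y^*=\sqrt n\,\mathbf U\bm\theta^*.
\]
The working design is $\widetilde{\mathbf U}=\sqrt n\,\widehat{\mathbf U}$, with rows
$\widetilde{\bm u}_i^\top$, and we write $\bm x_{ij}=\widetilde{\bm u}_i-\widetilde{\bm u}_j$.

FWZ take $\min(n,p)$ singular vectors of $\mathbf X$ and of $\mathbf Z$ and assume that all of
them are orthogonal to $\1_n$. That assumption forces $p\le n-1$,
$\mathbf H\mathbf X=\mathbf X$ and $\mathbf H\mathbf Z=\mathbf Z$, so their setting is a
special case of ours. Centering explicitly also allows $p\ge n$.

\subsection{The pilot and the reweighted estimator}

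Let $\ave$ denote the average over the $n(n-1)$ ordered pairs $i\ne j$. For nonnegative
weights $\bm w$, set
\[
\mathcal Q_n(\bm\theta)=\ave\big|y_i-y_j-\bm x_{ij}^\top\bm\theta\big|,
\qquad
F_{\bm w}(\bm\theta)=\mathcal Q_n(\bm\theta)+\sum_{k=1}^m w_k|\theta_k|.
\]
The pilot $\widehat{\bm\theta}^{(0)}$ is any minimizer of $F_{\bm w}$ with all $w_k=\lambda_0$.
The second-stage estimator $\widehat{\bm\theta}^{(1)}$ is any minimizer with
$w_k=p_\lambda'(|\widehat\theta_k^{(0)}|)$, where $p'_\lambda(0)=p'_\lambda(0+)$. Its fitted
mean is $\widehat{\bm y}^{(1)}=\widetilde{\mathbf U}\widehat{\bm\theta}^{(1)}$. We require
$p'_\lambda\ge0$ and, for constants $a_1>0$ and $0<a_0\le a_2$,
\begin{equation}
p_\lambda'(t)\ge a_1\lambda\quad(0\le t<a_0\lambda),
\qquad
p_\lambda'(t)=0\quad(t>a_2\lambda).
\label{eq:penalty}
\end{equation}
The condition of FWZ is the case $a_0=a_2$. The SCAD and MCP penalties satisfy
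\eqref{eq:penalty} with $a_0=1$.

\section{Theory}
\label{sec:theory}

\subsection{Assumptions}

All limits are taken as $n\to\infty$, and constants do not depend on $n$ or $p$. Define
\[
\tau_\star=\sqrt{\frac{\log n}{n}},\qquad
A=\{k:|\theta_k^*|\ge\tau_\star\},\qquad
d_n=\Big(\frac np+\frac{n^2}{p^2}+\frac{n\norm{\mathbf X}_2^2}{p^2}\Big)^{1/2}.
\]
As in FWZ, $s=|A|\ge1$. With $\zeta_1\ge\dots\ge\zeta_n$ the eigenvalues of
$p^{-1}\mathbf X\mathbf X^\top$, let $\kappa=\min_{j\in A}\min_{k\ne j}|\zeta_j-\zeta_k|$.

\begin{assumption}[Coherence]
\label{ass:U}
With probability tending to one, $\max_{i,k}|\widetilde U_{ik}|\le C_U$.
\end{assumption}

\begin{assumption}[Response errors]
\label{ass:error}
The $\varepsilon_i$ are i.i.d.\ with density $f$ and are independent of $\mathbf W$. For some
positive constants $g_0,L_g,r_0$, the density $g(t)=\int f(u)f(u+t)\,du$ of
$\varepsilon_1-\varepsilon_2$ satisfies $g(0)\ge g_0$ and $|g(t)-g(0)|\le L_g|t|$ on
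$[-r_0,r_0]$.
\end{assumption}

\begin{assumption}[Measurement errors]
\label{ass:W}
The rows $\bm W_i^\top$ of $\mathbf W$ are i.i.d., and
$\E e^{\bm a^\top\bm W_i}\le e^{\tau_W^2\norm{\bm a}_2^2/2}$ for all $\bm a\in\R^p$. With
$c_W=p^{-1}\E\norm{\bm W_1}_2^2$, the bound
\begin{equation}
\max_i\big|p^{-1}\norm{\bm W_i}_2^2-c_W\big|\le C_Wd_n
\label{eq:rows}
\end{equation}
holds with probability tending to one.
\end{assumption}

Let $\Delta_{n,\kappa}=C_\Delta d_n/\kappa$, where $C_\Delta$ depends only on $\tau_W$ and
$C_W$ and is fixed in Lemma~\ref{lem:basis}.

\begin{assumption}[Signal, eigengap and tuning]
\label{ass:signal}
We have $\sum_k|\theta_k^*|^q\le R_q$ for some $q\in[0,1]$,
$\norm{\bm\theta^*}_2\le C_\theta$, $\kappa>0$ and $d_n/\kappa\to0$. The penalty levels satisfy
\begin{equation}
\lambda_0\ge12\sqrt{\frac{\log m}{n}},\qquad
\lambda\ge C_\lambda\eta_n,\qquad
\min_{j\in A}|\theta_j^*|\ge a_2\lambda+C_\beta\eta_n,
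\label{eq:tuning}
\end{equation}
where $C_\lambda$ and $C_\beta$ are sufficiently large constants and
\[
\eta_n=\sqrt s\,\lambda_0+\sqrt{\frac{\log m}{n}}+R_q^{1/2}\tau_\star^{1-q/2}
+\Delta_{n,\kappa}\norm{\bm\theta^*}_2 .
\]
\end{assumption}

These are the assumptions of FWZ, with the clauses we do not use removed and two implicit
conditions written out.

First, FWZ write $\lambda_0\asymp\sqrt{\log m/n}$, and their proof needs the implied constant
to be large: the maximum norm of the score must be at most $\lambda_0/4$. The Hoeffding bound
they use for this event is nontrivial only when $\lambda_0>16C_U\sqrt{\log m/n}$, and
$C_U\ge1$. Thus \eqref{eq:tuning} includes every pilot level covered by their argument.
Neither argument covers arbitrarily small constants.

Second, FWZ take $\norm{\bm W_i}_2^2$ to be sub-exponential and refer to \citet{SongZou} for
the order of the parameters. At the usual order, with variance parameter $O(p)$ and scale
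$O(1)$, a union bound makes the left side of \eqref{eq:rows}
$O_P(\sqrt{\log n/p}+\log n/p)=o_P(d_n)$. Whatever order is intended, its role in FWZ is to
ensure that $\norm{\mathbf E}_2\le Cd_n$ with probability tending to one, where
\begin{equation}
\mathbf E=p^{-1}(\mathbf Z\mathbf Z^\top-\mathbf X\mathbf X^\top)-c_W\mathbf I_n .
\label{eq:E}
\end{equation}
That bound implies \eqref{eq:rows}, because $E_{ii}$ differs from
$p^{-1}\norm{\bm W_i}_2^2-c_W$ by $O_P(\norm{\mathbf X}_2\sqrt{\log n}/p)=o_P(d_n)$, uniformly
in $i$.

\subsection{Main result}

Define the target $\bar{\bm\theta}$ by
$\bar{\bm\theta}_A=n^{-1/2}\widehat{\mathbf U}_A^\top\bm y^*$ and $\bar{\bm\theta}_{A^c}=\bm0$,
and put
\[
\bm v=\bm y^*-\widetilde{\mathbf U}\bar{\bm\theta},\qquad
e_n=\norm{\bm\theta^*_{A^c}}_2+\Delta_{n,\kappa}\norm{\bm\theta^*}_2 .
\]
The measurement errors enter the argument only through the event
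\[
\mathcal D=\Big\{\max_{i,k}|\widetilde U_{ik}|\le C_U,\quad
n^{-1/2}\norm{\bm v}_2\le e_n,\quad
|\bar\theta_j|\ge|\theta_j^*|-e_n\ \text{ for all }j\in A\Big\}.
\]
This event is determined by $\mathbf W$, and Lemma~\ref{lem:basis} shows that
$\Pbb(\mathcal D)\to1$. Our first theorem applies to both stages. It holds simultaneously for
all admissible weights, so the weights may depend on the data.

\begin{theorem}[Weighted rank lasso]
\label{thm:weighted}
Under Assumption~\ref{ass:error} there is a constant $K\ge1$, depending only on
$C_U,g_0,L_g,r_0$, with the following property. Let $M\ge1$ and
\begin{equation}
K\big(e_n+M\sqrt{s/n}\big)\le r\le s^{-1/2}.
\label{eq:radius}
\end{equation}
On $\mathcal D$, with conditional probability at least $1-1/M$ given $\mathbf W$, for all
nonnegative weights with $\norm{\bm w_A}_2\le r/K$ and $w_k\ge\lambda_0$ for $k\notin A$, every
minimizer $\bar{\bm\theta}+\bm\delta$ of $F_{\bm w}$ satisfies
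\begin{equation}
N(\bm\delta)<r,\qquad \sum_{k\notin A}(w_k-\lambda_0)|\delta_k|\le r^2 .
\label{eq:weighted}
\end{equation}
\end{theorem}

Two applications of Theorem~\ref{thm:weighted} give the prediction bound.

\begin{theorem}[Second-stage prediction error]
\label{thm:main}
Under Assumptions~\ref{ass:U}--\ref{ass:signal} and \eqref{eq:penalty}, for each fixed $M\ge1$,
\begin{equation}
\Pbb\Big\{n^{-1/2}\norm{\widehat{\bm y}^{(1)}-\bm y^*}_2
\le3K\big(e_n+M\sqrt{s/n}\big)\Big\}\ge1-\frac1M-o(1).
\label{eq:sharp}
\end{equation}
Consequently,
\begin{equation}
\frac1n\norm{\widehat{\bm y}^{(1)}-\bm y^*}_2^2
=O_P\left\{\frac{|A|}{n}+R_q\tau_\star^{2-q}
+\frac{\norm{\bm y^*}_2^2}{n\kappa^2}
\left(\frac np+\frac{n^2}{p^2}+\frac{n\norm{\mathbf X}_2^2}{p^2}\right)\right\}.
\label{eq:main}
\end{equation}
\end{theorem}

Display \eqref{eq:main} is Theorem~3.3 of FWZ. The bound \eqref{eq:sharp} replaces
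$R_q\tau_\star^{2-q}$ by the actual tail $\norm{\bm\theta^*_{A^c}}_2^2$. The two are related by
\begin{equation}
s\tau_\star^2+\norm{\bm\theta^*_{A^c}}_2^2
=\sum_k\min(|\theta_k^*|,\tau_\star)^2\le R_q\tau_\star^{2-q}.
\label{eq:tail}
\end{equation}
In particular, the rate in \eqref{eq:main} is never below $s\log n/n$. When
$\bm\theta^*_{A^c}=\bm0$, the bound \eqref{eq:sharp} gives the oracle rate $s/n$ plus the
contamination term.

\section{Discussion}
\label{sec:discussion}

The prediction bound needs only coordinatewise accuracy of the pilot and a small inactive part
in the second-stage fit. Both follow from \eqref{eq:weighted}. FWZ also state that the
second-stage fit equals the oracle estimator with probability tending to one. We neither use
nor reprove that separate statement.

The signal-strength condition in \eqref{eq:tuning} plays two roles. It separates the active
coordinates from the inactive ones. Together with $\norm{\bm\theta^*}_2\le C_\theta$, it also
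gives $\sqrt s\,\eta_n\le C_\theta/C_\beta$, which keeps both stages within the range where
the expected loss grows quadratically in $N$. A proof along these lines under weaker signals
would need another source for this second bound.

\appendix

\section{Auxiliary lemmas}

In Lemmas~\ref{lem:curv} and~\ref{lem:noise} we condition on a value of $\mathbf W$ for which
$\mathcal D$ holds, so expectations are over $\bm\varepsilon$ alone. Write
$\xi_{ij}=\varepsilon_i-\varepsilon_j$, $v_{ij}=v_i-v_j$ and
\[
\ell_{ij}(t)=|\xi_{ij}+v_{ij}-t|-|\xi_{ij}+v_{ij}|,\qquad
L(\bm\delta)=\mathcal Q_n(\bar{\bm\theta}+\bm\delta)-\mathcal Q_n(\bar{\bm\theta})
=\ave\ell_{ij}(\bm x_{ij}^\top\bm\delta).
\]
Since $|\ell_{ij}(t)|\le|t|$, no moment of $\varepsilon_i$ is needed.

\begin{lemma}[Curvature]
\label{lem:curv}
There are constants $c_1\in(0,1]$ and $C_1>0$, depending only on $C_U,g_0,L_g,r_0$, such that
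\[
\E L(\bm\delta)\ge c_1N(\bm\delta)^2-C_1e_n^2
\qquad\text{whenever }N(\bm\delta)\le s^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $g\ge g_0/2$ on $[-t_0,t_0]$, where $t_0=\min\{r_0,g_0/(2L_g)\}$. By Cauchy--Schwarz,
$g\le g(0)$, and $\int_{-r_0}^{r_0}g\le1$ gives $g(0)\le g_1:=(1+L_gr_0^2)/(2r_0)$. Since $g$
is even,
\[
\phi(t):=\E\{|\xi_{12}-t|-|\xi_{12}|\}=2\int_0^\infty(|t|-z)_+\,g(z)\,dz .
\]
Restricting the integral to $[0,|u|]$ for the lower bound, we obtain
\begin{equation}
g_0\big(ut-u^2/2\big)\le\phi(t)\le g_1t^2
\qquad\text{for all }t\in\R,\ |u|\le t_0 .
\label{eq:scalar}
\end{equation}

Write $N=N(\bm\delta)$. Form $\bm b$ from $\bm\delta$ by keeping either the coordinates in $A$
or one coordinate of largest absolute value, whichever attains the maximum in \eqref{eq:N},
and setting the others to zero. Then
\[
\bm b^\top\bm\delta=\norm{\bm b}_2^2=N^2,\qquad \norm{\bm b}_1\le\sqrt s\,N\le1 .
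\]
With $\gamma=\min\{1,t_0/(2C_U)\}$, the numbers $u_{ij}=\gamma\,\bm x_{ij}^\top\bm b$
therefore satisfy $|u_{ij}|\le t_0$.

For centered $\bm a,\bm a'\in\R^n$, expanding the product gives
$\ave(a_i-a_j)(a'_i-a'_j)=\nu\,\bm a^\top\bm a'/n$, where $\nu=2n/(n-1)\in[2,4]$. The vector
$\bm v$ and the columns of $\widetilde{\mathbf U}$ are centered, and
$\widetilde{\mathbf U}^\top\widetilde{\mathbf U}=n\mathbf I_m$. Hence \eqref{eq:scalar} and
Cauchy--Schwarz give
\begin{align*}
\E L(\bm\delta)
&=\ave\big\{\phi(\bm x_{ij}^\top\bm\delta-v_{ij})-\phi(v_{ij})\big\}\\
&\ge g_0\ave\big\{u_{ij}(\bm x_{ij}^\top\bm\delta-v_{ij})-u_{ij}^2/2\big\}-g_1\ave v_{ij}^2\\
&\ge\nu g_0\gamma\big(N^2-Ne_n-N^2/2\big)-\nu g_1e_n^2 .
\end{align*}
Since $Ne_n\le N^2/4+e_n^2$, we may take $c_1=\min\{1,g_0\gamma/2\}$ and $C_1=8g_1$.
\end{proof}

The next lemma uses the contraction inequality \citep{LT} in the form given by \citet{MZ}. Let
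$\sigma_l$ be independent random signs, let $\Psi$ and $t_l$ be bounded functions of
$\bm\delta$, and let $\psi_l:\R\to\R$ be $c$-Lipschitz. Then
\begin{equation}
\E\sup_{\bm\delta}\Big\{\Psi(\bm\delta)+\sum_l\sigma_l\psi_l(t_l(\bm\delta))\Big\}
\le\E\sup_{\bm\delta}\Big\{\Psi(\bm\delta)+c\sum_l\sigma_lt_l(\bm\delta)\Big\}.
\label{eq:contraction}
\end{equation}
We recall the proof. With one summand, the left side equals
\[
\tfrac12\sup_{\bm\delta,\bm\delta'}
\big\{\Psi(\bm\delta)+\Psi(\bm\delta')+\psi(t(\bm\delta))-\psi(t(\bm\delta'))\big\}.
\]
Bound the last difference by $c|t(\bm\delta)-t(\bm\delta')|$, and drop the absolute value by
symmetry in $\bm\delta,\bm\delta'$. The result is the right side. With several summands, treat
one at a time, conditionally on the other signs.

\begin{lemma}[Stochastic error]
\label{lem:noise}
If $\lambda_0\ge12\sqrt{\log m/n}$ and $r>0$, then the nonnegative variable
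\[
T_r=\sup_{N(\bm\delta)\le r}
\big\{\E L(\bm\delta)-L(\bm\delta)-\lambda_0\norm{\bm\delta_{A^c}}_1\big\}
\]
satisfies $\E T_r\le30\,r\sqrt{s/n}$.
\end{lemma}

\begin{proof}
Let $h=\lfloor n/2\rfloor\ge n/3$. By symmetry, $L(\bm\delta)$ is the mean of
$h^{-1}\sum_{(i,j)\in\mathcal M}\ell_{ij}(\bm x_{ij}^\top\bm\delta)$ over all sets $\mathcal M$
of $h$ disjoint ordered pairs. The supremum of a mean is at most the mean of the suprema, so it
suffices to prove the bound with $L$ replaced by one such term.

Let $\ell'_{ij}$ be computed from an independent copy of $\bm\varepsilon$. By Jensen's
inequality, replacing $\E\ell_{ij}$ by $\ell'_{ij}$ can only increase the expected supremum.
The random functions $\ell'_{ij}-\ell_{ij}$, $(i,j)\in\mathcal M$, are independent, symmetric
in distribution and $2$-Lipschitz. We may thus multiply them by independent signs
$\sigma_{ij}$ and apply \eqref{eq:contraction} conditionally on both samples. With
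$\bm\Gamma=(2/h)\sum_{\mathcal M}\sigma_{ij}\bm x_{ij}$, the expected supremum is at most
\[
\E\sup_{N(\bm\delta)\le r}
\big\{\bm\Gamma^\top\bm\delta-\lambda_0\norm{\bm\delta_{A^c}}_1\big\}
\le r\,\E\Big\{\norm{\bm\Gamma_A}_2+\sum_{k\notin A}(|\Gamma_k|-\lambda_0)_+\Big\}.
\]
Because the pairs are disjoint,
$\sum_{\mathcal M}x_{ij,k}^2\le2\sum_i\widetilde U_{ik}^2=2n$. So each $\Gamma_k$ is a sum of
random signs whose squared coefficients total at most $72/n$. This gives
$\E\norm{\bm\Gamma_A}_2\le\sqrt{72s/n}$ and, by Hoeffding's inequality,
\[
\E(|\Gamma_k|-\lambda_0)_+\le\int_0^\infty2e^{-n(\lambda_0^2+z^2)/144}\,dz
\le\frac{12\sqrt\pi}{m\sqrt n}.
\]
The claim follows from $s\ge1$ and $\sqrt{72}+12\sqrt\pi<30$.
\end{proof}

The last lemma concerns only the design. Its route, a bound on \eqref{eq:E} followed by a
$\sin\Theta$ theorem, is that of FWZ, who quote the bound from \citet{SongZou}. We include a
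proof based on two standard facts.
\begin{enumerate}
\item[(a)] The unit sphere of $\R^d$ has a $1/4$-net of at most $9^d$ points. The operator norm
of a matrix is at most twice the maximum of its bilinear form over two such nets. For a
symmetric matrix, it is at most twice the maximum absolute value of its quadratic form over
one net \citep[Sections~4.2 and~4.4]{Vershynin}.
\item[(b)] If $\mathbf P,\mathbf P'$ are spectral projectors of symmetric matrices
$\mathbf G,\mathbf G'$ for sets of eigenvalues at distance at least $d>0$, then
$\norm{\mathbf P'\mathbf P}_2\le\pi\norm{\mathbf G'-\mathbf G}_2/(2d)$
(\citealp{BDM}; \citealp[Chapter~VII]{Bhatia}).
\end{enumerate}

\begin{lemma}[The empirical basis]
\label{lem:basis}
Suppose Assumptions~\ref{ass:U} and~\ref{ass:W} hold and $d_n/\kappa\to0$. Then
$\Pbb(\mathcal D)\to1$ for a constant $C_\Delta$ depending only on $\tau_W$ and $C_W$.
\end{lemma}

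\begin{proof}
Each bound on a random quantity below holds with probability tending to one. For unit vectors
$\bm a$ and $\bm b$, the variable $\bm a^\top\mathbf W\bm b$ is $\tau_W^2$-sub-Gaussian. Since
$9e^{-9/2}<1$, fact (a) and a union bound give $\norm{\mathbf W}_2\le6\tau_W\sqrt{n+p}$. For a
unit vector $\bm a\in\R^n$,
\[
\bm a^\top\mathbf E\bm a
=\sum_ja_j^2\big(p^{-1}\norm{\bm W_j}_2^2-c_W\big)+\frac2p\sum_ja_j\bm W_j^\top\bm z_j,
\qquad
\bm z_j=\mathbf X^\top\bm a+\sum_{i<j}a_i\bm W_i .
\]
The first sum is controlled by \eqref{eq:rows}. The bound on $\norm{\mathbf W}_2$ gives
$\norm{\bm z_j}_2\le\rho:=\norm{\mathbf X}_2+6\tau_W\sqrt{n+p}$ for all $\bm a$ and $j$, so we
may replace $\bm z_j$ by $\bm z_j\1\{\norm{\bm z_j}_2\le\rho\}$. As $\bm z_j$ depends only on
earlier rows, successive conditioning shows that the truncated sum
$\sum_ja_j\bm W_j^\top\bm z_j\1\{\norm{\bm z_j}_2\le\rho\}$ is $\tau_W^2\rho^2$-sub-Gaussian.
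A second use of (a) yields
\[
\norm{\mathbf E}_2\le2C_Wd_n+12\tau_W\rho\sqrt n/p\le C_Ed_n,
\qquad C_E=2C_W+12\tau_W(1+6\tau_W).
\]

On $\1_n^\perp$, the operators $p^{-1}\mathbf X\mathbf X^\top$ and
$p^{-1}\mathbf H\mathbf Z\mathbf Z^\top\mathbf H-c_W\mathbf H$ differ by
$\mathbf H\mathbf E\mathbf H$, whose norm is at most $C_Ed_n\le\kappa/2$ for large $n$. For
$J\subseteq A$, put $\mathbf P_J=\mathbf U_J\mathbf U_J^\top$ and
$\widehat{\mathbf P}_J=\widehat{\mathbf U}_J\widehat{\mathbf U}_J^\top$. By Weyl's inequality,
the eigenvalues of the first operator with index in $J$ are at distance at least $\kappa/2$
from those of the second with index outside $J$. The two projectors have equal rank, so (b)
gives, with $C_\Delta=\pi C_E$,
\[
\norm{\widehat{\mathbf P}_J-\mathbf P_J}_2
=\norm{(\mathbf I_n-\widehat{\mathbf P}_J)\mathbf P_J}_2\le\Delta_{n,\kappa}.
\]
Taking $J=A$ and writing
$\bm v=(\mathbf I_n-\mathbf P_A)\bm y^*+(\mathbf P_A-\widehat{\mathbf P}_A)\bm y^*$ shows that
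$n^{-1/2}\norm{\bm v}_2\le e_n$. Taking $J=\{j\}$ shows that
$|\bar\theta_j|=n^{-1/2}\norm{\widehat{\mathbf P}_{\{j\}}\bm y^*}_2\ge|\theta_j^*|-e_n$. The
remaining condition in $\mathcal D$ is Assumption~\ref{ass:U}.
\end{proof}

\section{Proof of Theorem~\ref{thm:weighted}}

\begin{proof}
Here, as throughout, $\lambda_0$ is as in \eqref{eq:tuning}. Take $K=2(C_1+31)/c_1$. By
Lemma~\ref{lem:noise} and Markov's inequality, with conditional probability at least $1-1/M$,
\[
T_r\le30Mr\sqrt{s/n}\le30r^2/K .
\]
This event does not involve the weights. Assume that it holds, fix admissible weights $\bm w$,
and let
\[
\mathcal C=\{\bm\delta:F_{\bm w}(\bar{\bm\theta}+\bm\delta)\le F_{\bm w}(\bar{\bm\theta})\}.
\]
Since $\bar{\bm\theta}_{A^c}=\bm0$, every $\bm\delta\in\mathcal C$ satisfies
$L(\bm\delta)+\sum_{k\notin A}w_k|\delta_k|\le\norm{\bm w_A}_2\norm{\bm\delta_A}_2$. If also
$N(\bm\delta)\le r$, then Lemma~\ref{lem:curv} and the definition of $T_r$ give
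\begin{equation}
c_1N(\bm\delta)^2+\sum_{k\notin A}(w_k-\lambda_0)|\delta_k|
\le C_1e_n^2+T_r+r\norm{\bm w_A}_2
\le\frac{C_1+31}{K}\,r^2=\frac{c_1r^2}{2}.
\label{eq:basic}
\end{equation}
The sum on the left is nonnegative, so $\mathcal C$ has no point with $N(\bm\delta)=r$. As
$\mathcal C$ is convex and contains $\bm0$, it lies in $\{N<r\}$. Hence \eqref{eq:basic} holds
on all of $\mathcal C$, which proves \eqref{eq:weighted} for every minimizer.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $C_\beta\ge\max\{2KC_\theta,\,2K+1\}$ and $C_\lambda\ge(2K+1)/\min(a_0,a_1)$, and let $n$
be large enough that $M\le\sqrt{\log n}$. Define the radii for the two stages by
\[
r_1=2K\eta_n,\qquad r_2=K\big(e_n+M\sqrt{s/n}\big).
\]
By \eqref{eq:tail}, both $e_n$ and $\sqrt s\,\tau_\star$ are at most $\eta_n$. By
\eqref{eq:tuning}, $\sqrt s\,C_\beta\eta_n\le\norm{\bm\theta^*}_2\le C_\theta$. Therefore
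\[
r_2\le K\big(e_n+\sqrt{\log n}\,\sqrt{s/n}\big)\le r_1\le s^{-1/2}.
\]
Thus \eqref{eq:radius} holds for $r_1$ with $\sqrt{\log n}$ in place of $M$, and for $r_2$ with
$M$ itself. By Lemma~\ref{lem:basis} and the independence of $\mathbf W$ and $\bm\varepsilon$,
the event $\mathcal D$ and the conclusions of Theorem~\ref{thm:weighted} at both radii hold
together with probability at least $1-1/M-o(1)$. We work on this event.

The pilot weights satisfy $\norm{\bm w_A}_2=\sqrt s\,\lambda_0\le\eta_n\le r_1/K$, so
$\norm{\widehat{\bm\theta}^{(0)}-\bar{\bm\theta}}_\infty<r_1$. It follows that
\[
|\widehat\theta_j^{(0)}|>|\theta_j^*|-(2K+1)\eta_n\ge a_2\lambda\quad(j\in A),
\qquad
|\widehat\theta_k^{(0)}|<2K\eta_n\le a_0\lambda\quad(k\notin A).
\]
By \eqref{eq:penalty}, the second-stage weights vanish on $A$ and satisfy
$w_k-\lambda_0\ge a_1\lambda-\eta_n\ge r_1\ge r_2$ for $k\notin A$. Applying
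\eqref{eq:weighted} at radius $r_2$ to $\bm\delta=\widehat{\bm\theta}^{(1)}-\bar{\bm\theta}$
gives $\norm{\bm\delta_A}_2\le r_2$ and $\norm{\bm\delta_{A^c}}_1\le r_2$. Hence
\[
n^{-1/2}\norm{\widehat{\bm y}^{(1)}-\bm y^*}_2
=n^{-1/2}\norm{\widetilde{\mathbf U}\bm\delta-\bm v}_2
\le\norm{\bm\delta}_2+e_n\le3r_2 ,
\]
which is \eqref{eq:sharp}. Finally, \eqref{eq:tail} and
$\norm{\bm\theta^*}_2^2=\norm{\bm y^*}_2^2/n$ give
\[
e_n^2\le2R_q\tau_\star^{2-q}+2C_\Delta^2\,\frac{\norm{\bm y^*}_2^2}{n\kappa^2}\,d_n^2 .
\]
Since $M$ is arbitrary and $C_\beta,C_\lambda$ do not depend on it, \eqref{eq:main} follows.
\end{proof}

\end{document}
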